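# A DIRECT PROOF OF SUBDIFFERENTIAL CONVERGENCE FOR CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birge and Qi [3] proved that if closed convex functions on $\Re^n$ epiconverge, then their subdifferentials converge to the gradient of the limit at every point where the limit is G-differentiable. Their proof, like the textbook derivations, goes through a bound that is uniform along the sequence. We give a shorter proof with no such step. An empty subdifferential and a subgradient far from the gradient yield the same inequality on a half-space, and one passage to the limit in that inequality contradicts differentiability. The only result of convex analysis used in the proof is the supporting hyperplane theorem, and the functions need not be closed. The application to convex stochastic programs is included.

**Keywords:** epiconvergence, subdifferential, convex function, stochastic programming.

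## Section 1. Introduction

A *convex stochastic program* may be written as

$$\text{minimize } E_f(x) := \int f(x,\xi)P(d\xi), \qquad x\in\Re^n, \tag{1.1}$$

where

- $\xi$ is a random vector with distribution $P$,
- $f(\cdot,\xi):\Re^n\to\Re\cup\{+\infty\}$ is convex for each $\xi$, with the value $+\infty$ representing constraints.

In computation, $P$ is replaced by simpler measures $P_\nu$, usually chosen so that the resulting functionals $E_f^\nu$ epiconverge to $E_f$. A first-order method then works with subgradients of $E_f^\nu$. Do these subgradients exist, and do they approach the gradient of $E_f$?

Attouch [1] and Wets [9] showed that epiconvergence of closed proper convex functions $g^\nu$ to such a function $g$ forces the graphs of $\partial g^\nu$ to converge to the graph of $\partial g$. This does not give convergence at every fixed point. The main theorem of Birge and Qi [3, Theorem 2.3] states that $\partial g^\nu(x)$ does converge to $\{\nabla g(x)\}$ when $g$ is G-differentiable at $x$. They quote two results of [9], one to identify cluster points of subgradients and one to obtain $g^\nu(x)\to g(x)$. Their remaining work is a uniform bound. They surround $x$ by $2n$ approximating sequences, fit a ball inside the convex hulls of these points, bound $g^\nu$ on the ball, and deduce a bound on the subgradients.

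The theorem can also be assembled from textbook results in two ways. In the first, Theorem 7.17 of Rockafellar and Wets [8] turns epiconvergence into uniform convergence near $x$. One then applies Theorem 24.5 of Rockafellar [7] on finite convex functions, which in turn rests on the equi-Lipschitz estimates of [7, Section 10]. In the second, Attouch's theorem is combined with the convergence theory of maximal monotone mappings [8, Chapter 12]. For that approach, see also Bagh and Wets [2] on the passage from graphical to pointwise convergence, and Pennanen, Revalski and Théra [6] on uniform local boundedness. Both derivations are short to quote, but the uniform bound is contained in the results quoted.

In Section 2, we prove the theorem from the definition of epiconvergence and the supporting hyperplane theorem. We do not first establish convergence of function values, a uniform bound, or convergence of graphs. Instead, a failure of the conclusion singles out one direction, and $g$ is tested in that direction only.

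The individual devices are old. Taking limits in the subgradient inequality along a sequence supplied by epiconvergence is the usual proof of the easier half of Attouch's theorem. Testing at $x+th$ and dividing by $t$ occurs in the proof of [7, Theorem 24.5] and, for Γ-convergent integral functionals, in Giacomini and Ponsiglione [4]. Passing to unit vectors is a familiar way to prove local boundedness of subdifferentials. What we add is the use of one inequality, (2.6) below, for all the ways in which the theorem could fail: the subgradients may not exist, may be unbounded, or may have a wrong cluster point.

In Section 3, we apply the theorem to (1.1).

## Section 2. Epiconvergent Convex Functions

All functions in this section map $\Re^n$ to $\Re\cup\{+\infty\}$. We write $\text{dom}(g)=\{x:g(x)<+\infty\}$. For $x\in\text{dom}(g)$, the *subdifferential* of $g$ at $x$ is

$$\partial g(x):=\{u\in\Re^n: g(y)\ge g(x)+\langle u,y-x\rangle \text{ for all } y\in\Re^n\}.$$

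For other $x$ it is empty. The function $g$ is *G-differentiable* at $x$ if $g(x)$ is finite and there is a vector $\nabla g(x)$ such that

$$\lim_{t\downarrow0}\,[g(x+th)-g(x)]/t=\langle\nabla g(x),h\rangle\quad\text{for all } h\in\Re^n.$$

A sequence $\{g^\nu\}$ *epiconverges* to $g$ if, for each $y\in\Re^n$,

$$\liminf_{\nu\to\infty} g^\nu(y^\nu)\ge g(y)\quad\text{for every sequence } y^\nu\to y, \tag{2.1}$$

$$\limsup_{\nu\to\infty} g^\nu(y^\nu)\le g(y)\quad\text{for some sequence } y^\nu\to y. \tag{2.2}$$

As in [3], convergence of closed convex sets means pointwise convergence of their support functions $\Psi^*(d\,|\,C)=\sup\{\langle u,d\rangle:u\in C\}$.

We use the *supporting hyperplane theorem* in the following form (see [7, Section 11]). If $C\subseteq\Re^k$ is convex and $z\in\Re^k$ is not an interior point of $C$, then there is a vector $a\ne0$ with $\langle a,c-z\rangle\le0$ for all $c\in C$. The next proposition is a standard consequence, proved here for completeness.

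**Proposition 2.1** *Suppose that $\phi$ is convex and $\partial\phi(0)$ is empty. Then there is a unit vector $h$ such that $\phi(y)=+\infty$ whenever $\langle h,y\rangle>0$.*

**Proof:**

If $\phi(0)=+\infty$, apply the supporting hyperplane theorem to $\text{dom}(\phi)$ and the point $0$. Otherwise, apply it to the epigraph of $\phi$ and the point $(0,\phi(0))$. This gives $(h,-\alpha)\neq0$ such that

$$\langle h,y\rangle\le\alpha\,(r-\phi(0))\quad\text{for all } y\in\text{dom}(\phi) \text{ and all real } r\ge\phi(y).$$

Letting $r\to+\infty$ shows that $\alpha\ge0$. If $\alpha>0$, then $h/\alpha\in\partial\phi(0)$, which is excluded. Hence $\alpha=0$, $h\ne0$, and $\langle h,y\rangle\le0$ on $\text{dom}(\phi)$. Now scale $h$ to unit length. ∎

Some assumption on the limit function is needed for subdifferentials to converge at a fixed point, as was observed in [3]. For instance, $g^\nu(y)=|y-1/\nu|$ epiconverges to $g(y)=|y|$ on $\Re$, while $\partial g^\nu(0)=\{-1\}$ and $\partial g(0)=[-1,1]$. We now prove the theorem of Birge and Qi, without their closedness assumption.

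**Theorem 2.2** *Let $g^\nu:\Re^n\to\Re\cup\{+\infty\}$, $\nu=1,2,\ldots$, be convex functions that epiconverge to $g:\Re^n\to\Re\cup\{+\infty\}$, and let $g$ be G-differentiable at $x$. Then for each $\epsilon>0$ and all sufficiently large $\nu$,*

$$\emptyset\ne\partial g^\nu(x)\subseteq\{u:\|u-\nabla g(x)\|\le\epsilon\}. \tag{2.3}$$

*In particular,*

$$\lim_{\nu\to\infty}\partial g^\nu(x)=\{\nabla g(x)\}. \tag{2.4}$$

**Proof:**

Translating the variable and subtracting one affine function from $g$ and from every $g^\nu$ preserves convexity, (2.1) and (2.2). It shifts the gradient and all subgradients by the same vector. We may therefore assume that

$$x=0,\qquad g(0)=0,\qquad\nabla g(0)=0. \tag{2.5}$$

Suppose that (2.3) fails for some $\epsilon>0$ and all $\nu$ in an infinite set $K$. For each $\nu\in K$ there is then a unit vector $h^\nu$ such that

$$g^\nu(y)\ge g^\nu(0)+\epsilon\langle h^\nu,y\rangle\quad\text{whenever }\langle h^\nu,y\rangle>0. \tag{2.6}$$

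Indeed, if some $u\in\partial g^\nu(0)$ has $\|u\|>\epsilon$, take $h^\nu=u/\|u\|$ and use the subgradient inequality. If $\partial g^\nu(0)$ is empty, take $h^\nu$ from Proposition 2.1, so that the left side of (2.6) is $+\infty$.

After shrinking $K$, we may assume that $h^\nu$ converges along $K$ to a unit vector $h$. Fix $t>0$ and choose $y^\nu\to th$ as in (2.2). Along $K$ we have $\langle h^\nu,y^\nu\rangle\to t>0$, so (2.6) applies to $y^\nu$ for all large $\nu\in K$. Hence

$$g(th)\ \ge\ \limsup_{\nu\in K} g^\nu(y^\nu)\ \ge\ \liminf_{\nu\in K} g^\nu(0)+\epsilon t\ \ge\ \epsilon t, \tag{2.7}$$

where the last step is (2.1) for the constant sequence $0$. Thus $g(th)/t\ge\epsilon$ for every $t>0$, contradicting (2.5). This proves (2.3).

Finally, (2.3) gives $|\Psi^*(d\,|\,\partial g^\nu(x))-\langle\nabla g(x),d\rangle|\le\epsilon\|d\|$ for every $d$, and (2.4) follows. ∎

**Remark 1:** The point of evaluation may vary with $\nu$. If $x^\nu\to x$, then the functions $g^\nu(\,\cdot+x^\nu-x)$ also satisfy (2.1) and (2.2). Applying the theorem to them gives (2.3) and (2.4) with $\partial g^\nu(x^\nu)$ in place of $\partial g^\nu(x)$. ∎

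**Remark 2:** Birge and Qi note a by-product of their proof. At any $x\in\text{int}(\text{dom}(g))$, even without differentiability, the sets $\partial g^\nu(x)$ are eventually nonempty and uniformly bounded. The present argument gives this too. Assume $x=0$ and $g(0)=0$. If the assertion fails, there are indices $\nu_1<\nu_2<\cdots$ such that $\partial g^{\nu_k}(0)$ is empty or contains a vector of norm greater than $k$. Then (2.6) holds for $\nu=\nu_k$ with $k$ in place of $\epsilon$. For a cluster point $h$ of the vectors $h^{\nu_k}$, we obtain (2.7) for all $\epsilon>0$ and $t>0$. So $g(th)=+\infty$ for all $t>0$, contradicting $0\in\text{int}(\text{dom}(g))$. ∎

## Section 3. Application to Stochastic Programs

We return to (1.1) and its approximations

$$E_f^\nu(x)=\int f(x,\xi)P_\nu(d\xi),\qquad\nu=1,2,\ldots, \tag{3.1}$$

where the $P_\nu$ are probability measures. We assume that the integrals in (1.1) and (3.1) are well defined for every $x$, with values in $\Re\cup\{+\infty\}$. The following corollary contains Corollary 2.4(d) of [3].

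**Corollary 3.1** *Let $f(\cdot,\xi)$ be convex for every $\xi$, and let $E_f^\nu$ epiconverge to $E_f$. Then*

(a) *if $E_f$ is G-differentiable at $x$ and $x^\nu\to x$, then $\partial E_f^\nu(x^\nu)$ is nonempty for all large $\nu$, and*

$$\lim_{\nu\to\infty}\partial E_f^\nu(x^\nu)=\{\nabla E_f(x)\};$$

(b) *the points of $\text{dom}(E_f)$ at which $E_f$ is not G-differentiable form a set of Lebesgue measure zero.*

**Proof:**

Integrating the convexity inequality for $f(\cdot,\xi)$ shows that $E_f$ and all $E_f^\nu$ are convex. So (a) follows from Theorem 2.2 and Remark 1.

A proper convex function on $\Re^n$ is differentiable almost everywhere in the interior of its domain [7, Theorem 25.5], and the boundary of a convex set has Lebesgue measure zero. This proves (b). ∎

When the $P_\nu$ are empirical measures, King and Wets [5] give conditions under which $E_f^\nu$ epiconverges to $E_f$ with probability one. Corollary 3.1 applies to every sample path on which this happens. Under those conditions, therefore, (a) holds with probability one at all points of G-differentiability simultaneously.
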